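# Exact Error Thresholds for Efficiently Learning CPR-nets from Correct Rankings, Assuming NP ≠ RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned preference model is useful only if its rankings respect the preferences of the user. Koriche showed that acyclic conditional preference relational networks (*CPR-nets*) can rank outcomes in polynomial time, and that tree-structured ones can be learned efficiently from ranking tasks under a linear loss. In this paper, we determine how far the second result can be strengthened to a guarantee on the correctness of the predicted rankings. The target is one of $h$ known acyclic networks. After ranking a list of $m$ outcomes, the learner sees one correct ranking, but is not told whether its own was correct. With unlimited time, $\log_2 h$ errors suffice. For fixed $m$ and $h$, we show that the best loss rate attainable in polynomial time on a worst-case class is the value of an explicit game on permutations, unless NP = RP. For lists of three outcomes, two tree-structured networks suffice to force any efficient learner to misorder a quarter of all pairs, or to get half of its rankings wrong. Both constants are optimal, the learner may use any representation, and the complexity assumption is necessary.

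## 1 Introduction

An agent that recommends items must acquire the preferences of its user, and then order new alternatives in a way that respects them. When preferences form a partial order, many rankings of the same alternatives are correct. The agent needs to find only one of them, which makes reasoning easier. However, the user also needs to exhibit only one of them, and may place incomparable alternatives in any order. This paper measures the computational price of that freedom.

Conditional preference networks (*CP-nets*) [4] are a standard language for such partial orders, and Koriche [9] lifted them to relational domains under the name of CPR-nets. He proved that acyclic CPR-nets solve optimization and ranking tasks in polynomial time when the in-degree is bounded. He also proved that tree-structured CPR-nets with bounded clause and domain size are efficiently online learnable from both kinds of task, under suitable linear losses.

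These two learnability results differ in strength. For optimization, the target has zero loss on correct feedback, and a hypothesis with zero loss predicts the correct completion. Sublinear regret therefore implies a vanishing rate of wrong answers. For ranking, the linear loss charges a network whenever the feedback reverses one of its local preferences, even between incomparable outcomes. The target itself may be charged at every trial, so a regret bound does not limit the number of wrong rankings. Can a better loss, algorithm or representation close this gap?

In this paper, we show that none can unless NP = RP, and we compute the size of the gap. For a list size $m$, a number $h$ of candidate networks, and any monotone way $\ell$ of scoring violated preferences, we define a constant $\theta_\ell(m,h)$ and prove the following.

- Every fixed class of $h$ acyclic CPR-nets has a polynomial-time learner with expected loss at most $\theta_\ell(m,h)\,T+O(\sqrt T)$ over $T$ trials.
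- On a fixed class of at most $h$ tree-structured CPR-nets, no polynomial-time learner guarantees a smaller rate unless NP = RP. If the number of trials needed may grow polynomially with the size of the instances, a smaller rate still implies NP ⊆ P/poly.
- Both assumptions are necessary, the second one when learners may be circuits.

The main values of the threshold are as follows.

| Loss | Setting | Threshold |
|---|---|---|
| fraction of misordered pairs | $m\ge2$, $h\ge2$ | $1/4$ |
| ranking is wrong | $m=2$, $h\ge2$ | $1/4$ |
| ranking is wrong | $h=2^b$, $m\ge3b$ | $1-1/h$ |
| ranking is wrong | $h\ge m!$ | $1-m^{-\Theta(m)}$ |

In the third row, the optimal rate is achieved by ignoring all feedback and ranking with a random candidate.

The key construction is a family of networks $N_\sigma$, one for each permutation $\sigma$, that differ only in their root table. We hide a second permutation $\pi$ in the relational skeleton so that, for every $\sigma$, dominance in $N_\sigma$ on a given list is the intersection of $\sigma$ and $\pi$. Each network easily finds the correct ranking $\sigma$. The user answers $\pi$, which is correct for all the networks at once and is hard to predict.

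Earlier negative results on learning CP-nets concern algorithms that must produce a network [6,10,11], or bound the number of examples or queries [1]. Ours puts no restriction on the form of the learner. Our feedback model is the one studied for general classes by Joshi et al. [8], who proved the bound of $\log_2h$ errors, and by Pour et al. [13], who characterized optimal mistake bounds. Those bounds do not restrict computation. We show that efficient learners can be far from them, even with two hypotheses that each have a polynomial-time solver. The regret bounds of [9] are unaffected, since they concern a different loss.

## 2 Language and Semantics

We recall the notions of [9] that we need. A *relational schema* declares object types, *references* between objects, and *attributes* of objects. Each attribute ranges over a value type, which has a finite set of values and an *aggregator* that turns a set of these values into a single one.

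**Language.** A CPR-net gives each attribute a preference clause and a table. The body of the clause is a conjunction of reference atoms and of atoms over the *parents* of the attribute; its number of atoms is the *clause size*. The table orders the values of the attribute for each tuple of parent values. A network is *acyclic* if the parent relation has no cycle and each body has a join tree. It is *tree-structured* if, in addition, no attribute has two parents. We write $\mathcal N_{\mathtt{tree}}[c,d]$ for the tree-structured networks of clause size at most $c$ over a schema with at most $d$ values per type.

**Semantics.** A *skeleton* specifies finitely many objects and the references between them. An *outcome* adds a value for every ground attribute. In a given outcome, each ground attribute collects the parent values that satisfy the body of its clause, aggregates them, and reads an ordering in its table. An *improving flip* changes one ground attribute to a better value in this ordering. We write $J\succ_N I$, and say that $J$ *dominates* $I$, if a nonempty sequence of improving flips leads from $I$ to $J$. For acyclic $N$, this is a strict partial order [9, Theorem 1].

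Let $[m]=\{1,\dots,m\}$ with $m\ge2$. A permutation $\tau\in\mathbb S_m$ lists $[m]$ from best to worst, and we identify it with the set of pairs $(u,v)$ such that $u$ precedes $v$. An *outcome set* is a list $S=(I_1,\dots,I_m)$ of distinct outcomes over one skeleton. Put
$$R_N(S)=\{(u,v): I_u\succ_N I_v\}.$$
A ranking $\tau$ of $S$ is *consistent* with $N$ if $R_N(S)\subseteq\tau$.

## 3 Preference Reasoning

For a fixed acyclic network, a consistent ranking can be computed in polynomial time [9, Theorem 3]. Recovering the whole relation $R_N(S)$ is a different task, for which we have the following upper bound.

**Lemma 1.** *For every fixed acyclic CPR-net, dominance is in NP.*

*Proof.* Sort the attributes topologically. Let $G$ be the number of ground attributes and $d$ the largest domain size. In an improving sequence, let $f_j$ count the flips on the $j$th attribute. While no earlier attribute is flipped, each ground instance of the $j$th attribute has a fixed ordering and flips fewer than $d$ times. Hence $f_j\le dG(1+f_1+\dots+f_{j-1})$. The number of attributes is fixed, so the sequence has polynomial length. Each flip can be checked in polynomial time. ∎

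**The networks.** Let $V=\{P,Q\}\times[m]$. We call the two components of a value its *letter* and its *index*. The schema has four object types, each with one attribute.

| Object type | Attribute | Values | Aggregator of these values |
|---|---|---|---|
| item | $\mathtt{pos}$ | $V$ | number of distinct values |
| test | $\mathtt{hit}$ | $\{0,1\}$ | min |
| gadget | $\mathtt{sat}$ | $\{0,1\}$ | max |
| subset | $\mathtt{top}$ | $\{0,1\}$ | max |

To be precise about the first aggregator, we enumerate $V$ as $e_1,\dots,e_{2m}$ and map a nonempty set $X$ to $e_{|X|}$. No empty set will be aggregated. References $\mathtt r_1,\mathtt r_2,\mathtt r_3$ link tests to items, gadgets to tests, and subsets to gadgets, respectively.

For $\sigma=(\sigma_1,\dots,\sigma_m)\in\mathbb S_m$, the network $N_\sigma$ has the entries
$$
\begin{aligned}
\mathtt{pos}(x)&:\ (P,\sigma_1)\succ\dots\succ(P,\sigma_m)\succ(Q,\sigma_1)\succ\dots\succ(Q,\sigma_m)\ \mid\ \mathtt r_1(y,x)\\
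\mathtt{hit}(y)&:\ 1\succ0\ \mid\ \mathtt r_1(y,x),\ \mathtt{pos}(x)=e_{2m}\\
\mathtt{sat}(z)&:\ 1\succ0\ \mid\ \mathtt r_2(z,y),\ \mathtt{hit}(y)=1\\
\mathtt{top}(s)&:\ 1\succ0\ \mid\ \mathtt r_3(s,z),\ \mathtt{sat}(z)=1
\end{aligned}
$$
and all its other entries are $0\succ1$. Thus a test prefers 1 exactly when its items show every value of $V$. A gadget prefers 1 exactly when all its tests are at 1, and a subset prefers 1 exactly when one of its gadgets is at 1. Each $N_\sigma$ is a chain and belongs to $\mathcal N_{\mathtt{tree}}[2,2m]$.

**The outcomes.** A *monotone formula* is a nonempty conjunction of nonempty clauses, each containing only positive literals or only negative literals. Satisfiability of monotone formulas is NP-complete: in an arbitrary CNF, replace $\neg x$ by a fresh variable $x'$, and add the clauses $x\vee x'$ and $\neg x\vee\neg x'$.

Let $\Phi=(\varphi_\rho)_{\rho\in\mathbb S_m}$ be any tuple of monotone formulas. Its skeleton has a gadget $g=(\rho,u,v)$ for each $\rho\in\mathbb S_m$ and each ordered pair $u\ne v$ in $[m]$. The gadget has the following objects of its own.

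- There is a *pivot* item $q_g$, and an item $p_{g,x}$ for each variable $x$ occurring in $\varphi_\rho$. These are the *moving* items.
- For each clause $C$ of $\varphi_\rho$ there is a test linked to $g$. Its items are $q_g$, the items $p_{g,x}$ for $x$ in $C$, and $2m-2$ new *fixed* items.
- If $C$ is positive, the fixed items of its test carry all values except $(P,u)$ and $(Q,v)$. If $C$ is negative, they carry all values except $(P,v)$ and $(Q,u)$.

Finally, there is one subset object for each nonempty proper subset $U$ of $[m]$. It is linked to all gadgets $(\rho,u,v)$ such that $U$ is *not* a final segment of $\rho$.

For $w\in[m]$, define the outcome $I_w$ as follows. Each $p_{g,x}$ has value $(P,w)$, each pivot has value $(Q,w)$, and the fixed items have their prescribed values. All tests and gadgets are at 0, and $\mathtt{top}(U)=1$ exactly when $w\in U$. For fixed $m$, the outcome set $S(\Phi)=(I_1,\dots,I_m)$ is computable in polynomial time.

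As in the NP-hardness proof for dominance in [4], a truth value will be expressed by the order in which two root variables are flipped. Here the encoding works for every root ordering, and the subset objects turn it into a constraint on a whole permutation. We say that $\Phi$ *encodes* $\pi$ if $\varphi_\pi$ is its only satisfiable formula.

**Theorem 1.** *If $\Phi$ encodes $\pi$, then $R_{N_\sigma}(S(\Phi))=\sigma\cap\pi$ for every $\sigma\in\mathbb S_m$.*

*Proof.* Consider an improving sequence from $I_w$ to $I_{w'}$, with $w\neq w'$. The ordering of $\mathtt{pos}$ never changes. Hence a fixed item, which ends where it starts, is never flipped. A moving item keeps its letter, and its index can only advance toward the front of $\sigma$. In particular, $(w',w)\in\sigma$.

Suppose that $w$ precedes $w'$ in $\pi$, and let $U$ be the set of elements that follow $w$ in $\pi$. Then $\mathtt{top}(U)$ goes from 0 to 1, so some gadget $g=(\rho,u,v)$ linked to $U$ is at 1 at some time. Since $U$ is a final segment of $\pi$, we have $\rho\ne\pi$. The gadget starts at 0, so each of its tests is at 1 at some time. The tests also start at 0, so the items of each test show all of $V$ at some time.

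Declare a variable $x$ of $\varphi_\rho$ true if at some time
$$\mathtt{pos}(p_{g,x})=(P,u)\quad\text{and}\quad\mathtt{pos}(q_g)=(Q,v).\tag{1}$$
The test of a positive clause can see all of $V$ only when (1) holds for one of its variables. So all positive clauses are satisfied. Likewise, each negative clause has a variable $x$ such that at some time
$$\mathtt{pos}(p_{g,x})=(P,v)\quad\text{and}\quad\mathtt{pos}(q_g)=(Q,u).\tag{2}$$
Situations (1) and (2) cannot both occur for the same $x$. Between them, one index would move from $u$ to $v$ and the other from $v$ to $u$, and one of these moves goes backward in $\sigma$. So all negative clauses are satisfied too. Thus $\varphi_\rho$ is satisfiable, a contradiction. This proves $(w',w)\in\pi$.

Conversely, let $(w',w)\in\sigma\cap\pi$. Take the gadget $g=(\pi,w',w)$ and an assignment satisfying $\varphi_\pi$. Moving an item from index $w$ to index $w'$ is an improving flip. Starting from $I_w$, proceed as follows.

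1. Move $p_{g,x}$ to $(P,w')$ for every true variable $x$. The test of each positive clause of $g$ now sees $(P,w')$ and $(Q,w)$, hence all of $V$. Raise these tests to 1.
2. Move $q_g$ to $(Q,w')$. The test of each negative clause of $g$ now sees $(P,w)$ and $(Q,w')$. Raise these tests to 1.
3. Raise $\mathtt{sat}(g)$. A set $U$ with $w'\in U$ and $w\notin U$ is not a final segment of $\pi$, so it is linked to $g$. Raise $\mathtt{top}(U)$ for all such sets.
4. Move all remaining moving items to index $w'$. No test sees all of $V$ now, since this requires two moving items with different indices. Lower the tests of $g$.
5. Lower $\mathtt{sat}(g)$. All gadgets are now at 0. Lower $\mathtt{top}(U)$ for each $U$ with $w\in U$ and $w'\notin U$.

All these flips are improving, and the result is $I_{w'}$. ∎

*Remark 1.* For $m=2$, two attributes suffice. Drop $\mathtt{sat}$ and $\mathtt{top}$, and keep only the items and tests of the two gadgets $(\rho,u,v)$ with $\rho=(u,v)$. Give the tests of such a gadget the value 1 in $I_u$ and 0 in $I_v$. A sequence from $I_w$ to $I_{w'}$ must raise every test of the gadget with $\rho=(w',w)$, so the argument with (1) and (2) gives $\rho=\pi$. For the converse, use steps 1, 2 and 4, lowering the tests of the other gadget instead. Theorem 1 therefore holds for this smaller schema.

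## 4 Preference Learning

Fix $m$ and a finite class $\mathcal N$ of acyclic CPR-nets over one schema. The learner knows $\mathcal N$ and the horizon $T$. As in [9], at trial $t$ it receives an outcome set $S_t$, predicts a ranking $\tau_t$, and then receives a ranking $\pi_t$. The sequence of examples is *correct* for a target $N^*\in\mathcal N$ if every $\pi_t$ is consistent with $N^*$.

A *ranking loss* assigns a rational number $\ell(\tau,R)\in[0,1]$ to each permutation $\tau$ and each strict partial order $R$ on $[m]$. We require that it vanish when $R\subseteq\tau$, and that it not decrease when $R$ is enlarged. The two main examples are
$$\ell_{01}(\tau,R)=\mathbf 1[R\not\subseteq\tau],\qquad \ell_{\mathtt{pair}}(\tau,R)=|R\setminus\tau|\Big/\binom m2 .$$
The *total loss* of the learner is $\sum_t\ell(\tau_t,R_{N^*}(S_t))$, and it is not revealed. Note that the learner is never charged for disagreeing with $\pi_t$ on incomparable outcomes.

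A learner may be randomized. It is *efficient* if it runs in time polynomial in $T$ and in the size of the outcome sets. By adding a clock, we may assume that it meets this bound and outputs permutations on all sequences, correct or not.

Our thresholds are the numbers
$$\theta_\ell(m,h)=\max_{\mu,\nu}\ \min_{\tau\in\mathbb S_m}\ \mathbb E_{\sigma\sim\mu,\ \pi\sim\nu}\ \ell(\tau,\sigma\cap\pi).\tag{3}$$
Here $\mu$ and $\nu$ are distributions on $\mathbb S_m$, the support of $\mu$ has at most $h$ elements, and $\sigma$ and $\pi$ are independent. The maximum exists by compactness.

**Reaching the threshold.** We run Hedge over the candidate networks, giving more weight to those that may have been served badly. Multiplicative weights are used in a similar way over reward functions in [15,8].

At trial $t$, compute for each $N\in\mathcal N$ a ranking $\sigma_{t,N}$ of $S_t$ consistent with $N$. Let $w_t$ be the current distribution on $\mathcal N$, initially uniform. By linear programming, find a distribution $\kappa_t$ on $\mathbb S_m$ that minimizes
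$$\max_{\pi\in\mathbb S_m}\ \sum_N w_t(N)\ \mathbb E_{\tau\sim\kappa_t}\,\ell(\tau,\sigma_{t,N}\cap\pi).\tag{4}$$
Predict $\tau_t\sim\kappa_t$. On receiving $\pi_t$, set
$$g_t(N)=\mathbb E_{\tau\sim\kappa_t}\,\ell(\tau,\sigma_{t,N}\cap\pi_t),\qquad w_{t+1}(N)\propto w_t(N)\,e^{\eta g_t(N)},$$
where $\eta=\sqrt{8\ln|\mathcal N|/T}$.

**Theorem 2.** *For every fixed $m$, ranking loss $\ell$, and class of $h$ acyclic CPR-nets, there is an efficient learner whose expected total loss on every correct sequence is at most*
$$\theta_\ell(m,h)\,T+\sqrt{(T/2)\ln h}+1.$$

*Proof.* When $N\sim w_t$, the law of $\sigma_{t,N}$ is supported on at most $h$ permutations. By the minimax theorem, the minimum of (4) is at most $\theta_\ell(m,h)$. Computing $w_t$ and $\kappa_t$ with $O(\log T)$ bits of precision therefore ensures
$$\sum_Nw_t(N)g_t(N)\le\theta_\ell(m,h)+1/T.$$
The regret bound for Hedge [5, Theorem 2.2], applied to the losses $1-g_t$, gives
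$$\sum_tg_t(N^*)\le\sum_t\sum_Nw_t(N)g_t(N)+\sqrt{(T/2)\ln h}.$$
Both $\sigma_{t,N^*}$ and $\pi_t$ are consistent with the target, so $R_{N^*}(S_t)\subseteq\sigma_{t,N^*}\cap\pi_t$. By monotonicity of $\ell$, the expected loss at trial $t$ is at most $g_t(N^*)$. ∎

This learner enumerates $\mathcal N$ and $\mathbb S_m$, so we do not claim that it is polynomial in $m$ or in the size of the schema. The lower bound applies even to learners that are granted these costs.

**The threshold cannot be beaten.** Fix $m$, $h$ and $\ell$. Write $\theta=\theta_\ell(m,h)$, choose $\mu$ and $\nu$ attaining (3), and let
$$\mathcal N_\mu=\{N_\sigma:\mu(\sigma)>0\}.$$
This is a class of at most $h$ networks of $\mathcal N_{\mathtt{tree}}[2,2m]$. The first part of the next theorem concerns guarantees that do not depend on the number of objects, like the regret bound of [9]. The second allows a polynomial dependence.

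**Theorem 3.** *Let $A$ be an efficient learner for $\mathcal N_\mu$, and let $\varepsilon>0$.*

1. *Suppose that, for some $T$, the expected total loss of $A$ is at most $(\theta-\varepsilon)T$ for all targets and all correct sequences of length $T$. Then NP = RP.*
2. *Suppose that, for every large $n$, this bound holds for some $T\le\mathrm{poly}(n)$ on all correct sequences of length $T$ whose outcome sets have encoding size at most $n$. Then NP ⊆ P/poly. This remains true if $A$ is a family of polynomial-size circuits.*

*Proof.* Let $Z=(\Phi_1,\dots,\Phi_T)$ be any sequence of tuples of monotone formulas, and let $y=(\pi_1,\dots,\pi_T)\in\mathbb S_m^T$. Run $A$ on the examples $(S(\Phi_t),\pi_t)$, and define
$$F(Z,y)=\mathbb E\Big[\frac1T\sum_{t=1}^T\ell(\tau_t,\sigma\cap\pi_t)\Big].$$
The expectation is over the coins of $A$ and an independent $\sigma\sim\mu$. The quantity inside it can be computed without testing dominance. We use two facts.

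(a) *If $\Phi_t$ encodes $\pi_t$ for every $t$, then $F(Z,y)\le\theta-\varepsilon$.* By Theorem 1, the sequence is correct for every $N_\sigma$, and the loss at trial $t$ for that target is $\ell(\tau_t,\sigma\cap\pi_t)$. It remains to average the guarantee of $A$ over $\sigma$. (In part 2, this requires the outcome sets to meet the size bound.)

(b) *For every $Z$, we have $\mathbb E_{y\sim\nu^T}F(Z,y)\ge\theta$.* Indeed, $\tau_t$ is then independent of $(\sigma,\pi_t)$, so each term has expectation at least $\theta$ by (3).

*Part 1.* Valiant and Vazirani [16] proved that NP = RP if satisfiability can be decided in randomized polynomial time for CNFs with at most one solution. Let $\Psi$ be such a CNF, with $k$ variables. We adapt the pruning method used for selective and membership-comparable sets [14,12,2].

Put $K=(m!)^T$, a constant. We maintain a list of distinct binary strings of equal length, one of which is a prefix of the solution if there is a solution. Initially the list contains the empty string. In each of $k$ rounds, replace every string by its two one-bit extensions. Then repeat the following step until fewer than $K$ strings remain.

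> Choose $K$ strings and name them bijectively by the elements of $\mathbb S_m^T$. For each $t$ and $\rho$, construct a monotone formula $\varphi_{t,\rho}$ that is satisfiable exactly when $\Psi$ has a solution extending a chosen string whose name has $t$th coordinate $\rho$. Let $\Phi_t=(\varphi_{t,\rho})_\rho$ and $Z=(\Phi_1,\dots,\Phi_T)$. Estimate $F(Z,y)$ within $\varepsilon/3$ for every name $y$, and delete a string whose name has the largest estimate.

The formulas can be built in polynomial time, by NP-completeness. Suppose that the solution extends a chosen string, named $y^*$. The solution is unique, so each $\Phi_t$ encodes the $t$th coordinate of $y^*$. By (a), the estimate for $y^*$ is at most $\theta-2\varepsilon/3$. By (b), some name has an estimate of at least $\theta-\varepsilon/3$. Hence the string named $y^*$ is not deleted. If no solution extends a chosen string, any deletion is harmless.

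After the last round, we evaluate $\Psi$ on the remaining strings. There are $O(kK^2)$ estimates in all. Each is obtained from independent runs of $A$, using a fixed rational approximation of $\mu$. By Hoeffding's inequality, polynomially many runs make all the estimates accurate with probability at least $2/3$. Hence NP = RP.

*Part 2.* Consider monotone formulas encoded, with padding, by $k$ bits, for large $k$. The outcome sets built from them have size at most some $n=\mathrm{poly}(k)$. Take the corresponding $T=\mathrm{poly}(k)$.

Let $D_0$ be any distribution on the unsatisfiable formulas, and $D_1$ any distribution on the satisfiable ones. For $0\le j\le T$, define a distribution $H_j$ on pairs $(Z,y)$ as follows. First draw $y\sim\nu^T$. Then draw the formulas $\varphi_{t,\rho}$ independently, from $D_1$ if $t\le j$ and $\rho=\pi_t$, and from $D_0$ otherwise.

Under $H_0$, the sequence $Z$ is independent of $y$, so $\mathbb EF\ge\theta$ by (b). Under $H_T$ we have $\mathbb EF\le\theta-\varepsilon$ by (a). Thus, for some $j$, the expectation drops by at least $\varepsilon/T$ from $H_{j-1}$ to $H_j$. These two experiments differ only in the law of $\varphi_{j,\pi_j}$. By averaging, we can fix $y$, all the other formulas, $\sigma$, and the coins of $A$ while preserving the drop. The average loss is then a function of one formula, computed by a circuit $C$ of size $\mathrm{poly}(k)$, and
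$$\mathbb E_{\psi\sim D_0}C(\psi)-\mathbb E_{\varphi\sim D_1}C(\varphi)\ge\varepsilon/T.$$
The outputs of $C$ are rationals in $[0,1]$ with a common denominator $O(T)$, and its size bound does not depend on $D_0$ or $D_1$.

We finish with a minimax and sampling argument, as in [7]. Consider the finite game in which one player picks an unsatisfiable $\psi$ and a satisfiable $\varphi$, the other picks such a circuit $C$, and the payoff is $C(\psi)-C(\varphi)$. A mixed strategy of the first player matters only through its two marginals. So there is a distribution on circuits with
$$\mathbb E_C\,C(\psi)-\mathbb E_C\,C(\varphi)\ge\varepsilon/T\quad\text{for all such }\psi,\varphi.$$
By Hoeffding's inequality and a union bound over the at most $2^k$ inputs, some sample of $O(kT^2/\varepsilon^2)$ circuits has an average within $\varepsilon/(4T)$ of its expectation on every input. Comparing this average with a fixed number decides satisfiability. Hence NP ⊆ P/poly. ∎

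Part 2 uses the guarantee of $A$ only under $H_T$, where the examples are independent and identically distributed. The obstacle is therefore not the adversarial order of the examples.

**The assumptions are necessary.** If dominance can be computed, one can apply the weight-doubling rule of Joshi et al. [8]. We include its short analysis for completeness.

**Theorem 4.** *Fix $m$, a ranking loss, and a class of $h$ acyclic CPR-nets. If NP = RP, some efficient learner has expected total loss at most $\log_2h+1$ on every correct sequence. If NP ⊆ P/poly, the same holds for a learner given by polynomial-size circuits.*

*Proof.* By Lemma 1, either hypothesis lets us compute all the relations $R_N(S_t)$ with total failure probability at most $1/T$. Failures add at most 1 to the expected loss.

Give each network weight 1. At trial $t$, choose $\tau_t$ to maximize the weight of the set $X$ of networks consistent with it. Let $Y$ be the set of networks consistent with $\pi_t$. Set all weights outside $Y$ to zero, and double the weights in $Y\setminus X$. By the choice of $\tau_t$, the weight of $Y\setminus X$ was at most that of $X\setminus Y$. So the total weight never exceeds $h$. The target always lies in $Y$, and its weight doubles at each wrong prediction. There are thus at most $\log_2h$ wrong predictions. ∎

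With a single attribute, dominance in an acyclic network is a coordinatewise comparison, and this learner is efficient unconditionally. The two attributes of Remark 1 are therefore the fewest that can support the lower bound.

**Values of the threshold.** It remains to evaluate (3).

**Lemma 2.** *Let $m,h\ge2$.*

1. *$\theta_{\mathtt{pair}}(m,h)=1/4$. In particular, $\theta_{01}(2,h)=1/4$.*
2. *$\theta_{01}(m,h)\le1-1/h$, with equality if $h=2^b$ and $m\ge3b$.*
3. *If $h\ge m!$, then $1/m!\le1-\theta_{01}(m,h)\le m^{-(1/2+o(1))m}$ as $m\to\infty$.*

*Proof.* (1) Given $\mu$ and $\nu$, draw $\tau\sim\mu$ independently of $\sigma$ and $\pi$. Suppose that $u$ precedes $v$ with probability $p$ under $\mu$ and $q$ under $\nu$. The pair $\{u,v\}$ is misordered with probability
$$pq(1-p)+(1-p)(1-q)p=p(1-p)\le1/4.$$
Hence some $\tau$ has expected loss at most $1/4$. If $\mu$ and $\nu$ are both uniform on a permutation and its reverse, every $\tau$ misorders every pair with probability exactly $1/4$. For $m=2$, the two losses coincide.

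(2) A most likely permutation under $\mu$ equals $\sigma$ with probability at least $1/h$, which gives the inequality. For $m=3$ and $h=2$, let $\mu$ be uniform on $\{123,321\}$ and $\nu$ uniform on $\{213,132\}$. The rankings that contain $\sigma\cap\pi$ are the following.

| | $\pi=213$ | $\pi=132$ |
|---|---|---|
| $\sigma=123$ | 123, 213 | 123, 132 |
| $\sigma=321$ | 213, 231, 321 | 132, 312, 321 |

No ranking appears in more than two cells, so each is wrong with probability at least $1/2$. In general, concatenate $b$ independent copies of this construction on disjoint triples, followed by the remaining elements in a fixed order. Then $\mu$ has support of size $2^b$. A correct ranking must be correct on every triple, which for a fixed $\tau$ has probability at most $2^{-b}$.

(3) A most likely permutation under $\mu$ has probability at least $1/m!$, which gives the first inequality. For the second, take $\mu$ and $\nu$ uniform. By relabelling, $\Pr[\sigma\cap\pi\subseteq\tau]$ is the same for all $\tau$, and is unchanged if we take $\tau$ uniform and $\sigma$ equal to the identity. The event then says that every inversion of $\tau$ is an inversion of $\pi$, that is, $\tau\le\pi$ in the weak Bruhat order. Boretsky et al. [3] proved that this has probability $\exp(-(1/2+o(1))\,m\ln m)$ for independent uniform permutations. ∎

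Theorems 2 and 3 together with Lemma 2 give the table of the introduction. They also apply to the full class studied in [9]. Over the schema of Section 3, the class $\mathcal N_{\mathtt{tree}}[c,2m]$ with $c\ge2$ is finite up to renaming of variables, and contains all $m!$ networks $N_\sigma$. Since $\theta_\ell(m,h)=\theta_\ell(m,m!)$ for $h\ge m!$, our upper and lower bounds meet. By the *rate* of a learner, we mean the upper limit, as $T\to\infty$, of its worst-case expected total loss on correct sequences divided by $T$.

**Theorem 5.** *Fix $m\ge2$ and $c\ge2$, and consider $\mathcal N_{\mathtt{tree}}[c,2m]$ over the schema of Section 3. For every ranking loss $\ell$, the least rate of an efficient learner is $0$ if NP = RP, and $\theta_\ell(m,m!)$ otherwise. In the latter case, this rate is $1/4$ for $\ell_{\mathtt{pair}}$ and $1-m^{-\Theta(m)}$ for $\ell_{01}$.*

## References

1. Alanazi, E., Mouhoub, M., Zilles, S.: The complexity of learning acyclic conditional preference networks. arXiv:1801.03968 (2018)
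2. Beigel, R., Kummer, M., Stephan, F.: Approximable sets. Inf. Comput. 120(2), 304–314 (1995)
3. Boretsky, J., Cornejo, A., Hodges, R., Horn, P., Lesnevich, N., McAllister, T.: Comparability in Bruhat orders. arXiv:2601.21158 (2026)
4. Boutilier, C., Brafman, R.I., Domshlak, C., Hoos, H.H., Poole, D.: CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. J. Artif. Intell. Res. 21, 135–191 (2004)
5. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge (2006)
6. Dimopoulos, Y., Michael, L., Athienitou, F.: Ceteris paribus preference elicitation with predictive guarantees. In: Proceedings of IJCAI'09 (2009)
7. Impagliazzo, R.: Hard-core distributions for somewhat hard problems. In: Proceedings of FOCS'95. pp. 538–545 (1995)
8. Joshi, N., Li, G., Bhandari, S., Kasiviswanathan, S.P., Ma, C., Srebro, N.: Learning to answer from correct demonstrations. arXiv:2510.15464 (2025)
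9. Koriche, F.: Relational networks of conditional preferences. Extended abstract, whose numbering we follow; full version in Mach. Learn. 89 (2012)
10. Koriche, F., Zanuttini, B.: Learning conditional preference networks. Artif. Intell. 174(11), 685–703 (2010)
11. Lang, J., Mengin, J.: The complexity of learning separable ceteris paribus preferences. In: Proceedings of IJCAI'09 (2009)
12. Ogihara, M.: Polynomial-time membership comparable sets. SIAM J. Comput. 24(5), 1068–1081 (1995)
13. Pour, A.F., Mansouri, F., Ben-David, S.: Learning with multiple correct answers: Regret bounds under different feedback models. arXiv:2602.09402 (2026)
14. Selman, A.L.: P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. Math. Syst. Theory 13, 55–65 (1979)
15. Syed, U., Schapire, R.E.: A game-theoretic approach to apprenticeship learning. In: Advances in Neural Information Processing Systems 20 (2007)
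16. Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theor. Comput. Sci. 47, 85–93 (1986)
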